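# Trading Robustness for Brevity: The Shortest Certificates for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum, Hanneke, Pabbaraju and Saless explain a prediction by a *$b$-robust certificate*: a subset of the training data on which every classifier that disputes the prediction makes more than $b$ mistakes. For linear classifiers in $\mathbb R^d$, such certificates may have to be very long. We ask how much shorter they become when the full dataset supports a budget $B$ larger than the budget $b$ that we need to prove. We show that for $d\ge3$ the worst-case size is
$$(b+1)\prod_{i=1}^{d-2}\frac{B+i}{B-b+i},$$
up to a factor polynomial in $d$ whenever $B-b\ge\ln(B+2)$, and up to a further logarithm otherwise. For large $B$ this is roughly $b\,(1-b/B)^{-d}$. Thus proving half of the available robustness can take about $2^d$ examples per corruption, and polynomially many suffice exactly when $b/B=O(\log d/d)$. The upper bound comes from a randomized polynomial-time algorithm that ranks the training examples once, for all $b$ together. The same law governs small subsets that preserve Tukey depth, and certificates drawn from i.i.d. samples.

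## 1 Introduction

One way to explain a prediction is to exhibit training examples that force it. In the model of [BHPS25], the explanation for labeling $x$ as $y$ is a subset $S'$ of the training set $S$ on which every classifier with $h(x)\ne y$ makes more than $b$ mistakes. If the target is in the class and at most $b$ examples are corrupted, then $S'$ proves the prediction correct.

The data will often support more than the reader needs. For example, suppose that every linear classifier disputing a diagnosis makes more than $B=1000$ mistakes on a hospital's records, while the doctor believes that at most $b=500$ records are wrong. How many records must she be shown?

The results of [BHPS25] address the two ends of this question. With no surplus ($B=b$), the answer is given by their robust hollow star number, which can be exponential in the dimension $d$. With an unlimited supply of data, $(b+1)(d+1)$ examples are enough. One might hope that a constant-factor surplus already leads to the second regime. We determine the trade-off between the two ends, and find that it does not.

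### 1.1 Main Contributions

1. We determine the worst-case size of a $b$-robust certificate inside a $B$-robust dataset, for linear classifiers in every dimension $d\ge3$ (Theorem 3.3). The bounds match up to $\mathrm{poly}(d)$ once $B-b\ge\ln(B+2)$. This gives both the exact base of the exponential in $d$ and the exact power of $B/(B-b)$.

2. We give a randomized polynomial-time algorithm that orders the training set so that its prefixes achieve the trade-off for all $b$ at once, up to a term logarithmic in $|S|$ (Theorem 4.4).

3. We prove the corresponding bounds for uncorrupted data. For fixed $d\ge4$ and large $B$, a point of Tukey depth $B$ keeps depth $(1-\varepsilon)B$ in a subset of $O(B\varepsilon^{-(d-3)})$ points, and this is optimal.

4. We show that the trade-off persists for i.i.d. samples (Theorem 6.1). In the worst case, certificates of size $b\cdot\mathrm{poly}(d)$ need $\Theta(d/\log d)$ times as many samples as certificates of unrestricted size.

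### 1.2 Context and Related Work

Predictions that come with a guaranteed corruption budget were introduced in [BBHS22], and certificates for them in [BHPS25]. The case $B=b$ has an older history in convexity. Bárány and Perles [BP90] studied subsets that preserve Tukey depth exactly, and proved a lower bound of order $d^{b+1}$ for fixed $b$. The tolerance Helly theorem [MO11], with Tuza's estimate [Tuz89], gives the upper bound $2\binom{b+d+1}{d}$.

Our subject is $B>b$. Here we know of two earlier methods. Repeatedly removing simplices, as is done for Tverberg partitions (see [HZ20]), loses a factor of about $d$ in robustness. Random subsampling [HS11] loses little, but gives sizes that grow with $|S|$. There is also a related literature on kernels for hitting sets of rank $r$, where our problem has $r=d+1$. The lossy kernel of [FLL+23] has linearly many elements but loses a factor larger than $r-1$. The near-linear kernel of [SX26] rewrites the instance, which an explanation made of training examples cannot do. We are not aware of earlier lower bounds for halfspaces with a surplus.

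Our upper bound rests on the Eckhoff–Kalai theorem [Eck85, Kal84]. Growing a set of constraints by solving random subproblems is in the spirit of Clarkson's algorithm [Cla95]; see also [GW01]. Our lower bound simulates orthants by halfspaces through an exponential change of coordinates, a standard device used for instance in [PT13].

## 2 Preliminaries

### 2.1 Notation

Throughout, $\mathcal H$ is the class of linear classifiers $z\mapsto\operatorname{sign}(\langle u,z\rangle+\theta)$ on $\mathbb R^d$, with $\operatorname{sign}(0)=+1$. Datasets are finite sequences and may contain repeats. We let $\mathbb N=\{0,1,2,\dots\}$. For $\sigma,\tau\in\mathbb N^D$, we write $|\sigma|=\sum_i\sigma_i$, and $\sigma\le\tau$ denotes coordinatewise comparison. For integers $B\ge b\ge0$ and $k\ge0$, we write $g=B-b$ and
$$\Phi_k(B,b)=(b+1)\prod_{i=1}^{k}\frac{B+i}{g+i}=(b+1)\,\frac{\binom{B+k}{k}}{\binom{g+k}{k}}.$$

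### 2.2 Formal Setting

Fix a test example $(x,y)$, and call $h\in\mathcal H$ a *rival* if $h(x)\neq y$.

**Definition 2.1 (Robust Certificate [BHPS25]).** A dataset $S$ is *$b$-robustly realizable* if some $h\in\mathcal H$ makes at most $b$ mistakes on it. The example $(x,y)$ is in the *$b$-robust agreement region* of $S$ if every rival makes more than $b$ mistakes on $S$. When both hold, $S$ is a *$b$-robust certificate* for $(x,y)$.

**Definition 2.2 (Certificate Size with a Surplus).** Let $c_d(B,b)$ be the least $N$ with the following property. Whenever $S$ is $b$-robustly realizable and has $(x,y)$ in its $B$-robust agreement region, some subsequence of at most $N$ examples is a $b$-robust certificate for $(x,y)$. Let $c_d^\circ(B,b)$ be the same quantity for realizable $S$.

By [BHPS25, Theorem 3.7], $c_d(b,b)+1$ is the $b$-robust hollow star number of $\mathcal H$. If all labels are positive, then $(x,+1)$ is in the $b$-robust agreement region exactly when $x$ has Tukey depth greater than $b$.

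It is convenient to work in the space of rivals. A *constraint* in $\mathbb R^D$ is a set $\{u:f(u)>0\}$, where $f$ is affine and possibly constant. The points outside it *violate* it. A finite sequence of constraints is a *system*, and it is *$b$-infeasible* if every point violates more than $b$ of its members. The following translation is proved in Appendix A.

**Claim 2.3.** *Fix $S$ and $(x,y)$.*

*(a) There is a system in $\mathbb R^d$, with one constraint per example, such that the following holds for all $b$. A subsequence of $S$ has $(x,y)$ in its $b$-robust agreement region if and only if the corresponding subsystem is $b$-infeasible.*

*(b) If $S$ together with $(x,y)$ is realizable, there are two systems in $\mathbb R^{d-1}$, each with one constraint per example, such that the same holds if and only if both corresponding subsystems are $b$-infeasible.*

### 2.3 Tools

Besides Helly's theorem for finite families of convex sets, we use three known results.

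**Theorem 2.4 (Eckhoff [Eck85], Kalai [Kal84]).** *Consider $N$ convex sets in $\mathbb R^k$, no $k+r+1$ of which have a common point, where $k\ge1$ and $0\le r\le N$. For every $s\ge1$, at most $\sum_{i=0}^k\binom{N-r}{i}\binom{r}{s-i}$ subfamilies of size $s$ have a common point.*

**Theorem 2.5 (Bollobás [Bol65]).** *Let $E_1,\dots,E_M$ be sets of size at most $r$, and $Z_1,\dots,Z_M$ sets of size at most $B$. If $E_i\cap Z_j=\emptyset$ exactly when $i=j$, then $M\le\binom{B+r}{r}$.*

The third is a standard consequence of Stirling's formula [MS77, Chapter 10, Lemma 7]. For integers $0\le i\le N$ and $p=i/N$ (with $p=0$ if $i=0$),
$$\binom Ni p^i(1-p)^{N-i}\ \ge\ \frac1{\sqrt{8(i+1)}}.\tag{1}$$

## 3 Worst-case Bounds on the Trade-off

We first look at what the two standard methods give.

**Example 3.1 (Peeling).** Call a subsystem in $\mathbb R^D$ a *conflict* if it has at most $D+1$ members and empty intersection. Every point violates a member of every conflict. So, by Helly's theorem, a system is $B$-infeasible exactly when no set of at most $B$ constraints meets all its conflicts. If $B\ge(D+1)b$, we can therefore pick $b+1$ disjoint conflicts greedily. Their union is $b$-infeasible and has size at most $(b+1)(D+1)$.

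**Example 3.2 (Subsampling).** Keep each example with probability slightly above $b/B$. For large $b$, every rival still makes more than $b$ mistakes. However, the result has size about $|S|\,b/B$, and $|S|$ can be vastly larger than $B$.

So the interesting range is $b<B<(d+1)b$. Our main theorem covers it.

**Theorem 3.3 (Robustness versus Size).** *There is an absolute constant $C$ such that for all $B\ge b\ge0$, with $\kappa=1+\frac{\ln(B+2)}{B-b+1}$,*
$$\frac{\Phi_{d-2}(B,b)}{Cd^4}\ \le\ c_d(B,b)\ \le\ Cd^4\kappa\,\Phi_{d-2}(B,b)\qquad(d\ge3),$$
$$\frac{\Phi_{d-3}(B,b)}{Cd^4}\ \le\ c^\circ_d(B,b)\ \le\ Cd^4\kappa\,\Phi_{d-3}(B,b)\qquad(d\ge4).$$
*The second lower bound holds for datasets in which every label is positive.*

Section 4 proves the upper bounds, and Section 5 the lower bounds.

**Corollary 3.4.**

1. *If $d\to\infty$, $B/d\to\infty$ and $b/B\to\alpha\in(0,1)$, then $c_d(B,b)=b\,(1-\alpha)^{-(1+o(1))d}$.*
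2. *For $B\ge d$, we have $c_d(B,b)\le(b+1)\,d^{O(1)}$ as $d\to\infty$ if and only if $b/B=O(\log d/d)$.*
3. *Let $d$ be fixed and $b=(1-\varepsilon)B$, where $\ln(B+2)/B\le\varepsilon\le1/2$. Then $c_d(B,b)=\Theta(B\varepsilon^{-(d-2)})$ for $d\ge3$, and $c_d^\circ(B,b)=\Theta(B\varepsilon^{-(d-3)})$ for $d\ge4$.*

*Proof.* The $i$-th factor of the product in $\Phi$ is $1+b/(g+i)$. In part 1, it tends to $1/(1-\alpha)$ uniformly in $i$. In part 2, it is at least $1+b/(2B)$, and it is at most $1+2b/B$ when $b\le B/2$. In part 3, it is $\Theta(1/\varepsilon)$. Wherever the upper bound is used, $\kappa=O(1)$. ∎

## 4 Shorter Certificates by Resampling

In this section $D=k+2$ with $k\ge1$, and $C_1,\dots,C_n$ is a $B$-infeasible system in $\mathbb R^D$. The *shadow* of a subsystem is the projection of its intersection onto the first coordinate.

**Claim 4.1.** *Every subsystem $R$ contains a subsystem of at most $2D$ constraints with the same shadow.*

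*Proof.* If the shadow is empty, take a conflict. Otherwise it is an interval, and its complement consists of at most two rays. For each such ray $J$, apply Helly's theorem to $R$ together with the convex set $\{u:u_1\in J\}$. Since $R$ has a common point, the resulting subfamily with empty intersection includes this extra set. So at most $D$ members of $R$ exclude $J$. ∎

**Algorithm.** Let $p=\frac{k+1}{B+k+1}$, and start with an empty list $T$. Repeat the following round $n$ times.

1. Form $R$ from *all* constraints outside $T$, together with each member of $T$ independently with probability $p$.
2. Find an inclusion-minimal $G\subseteq R$ with the same shadow as $R$.
3. Append $G\setminus T$ to $T$.

Finally, append all remaining constraints in any order.

Step 2 can be carried out by trying to delete each constraint in turn, which takes $O(n)$ linear programs. So the algorithm runs in polynomial time on rational input. By Claim 4.1, a round appends at most $2D$ constraints.

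We will show that a round has a good chance of appending a constraint violated by any given point $w$. Waiting to draw a whole conflict could take $D+1$ lucky draws. The algorithm saves one draw because the unlisted constraints are always present. It saves another because it only has to empty the hyperplane $\{u:u_1=w_1\}$. The next lemma quantifies this.

**Lemma 4.2.** *Let $H$ be an affine space of dimension $k+1$, and let $A_1,\dots,A_N\subseteq H$ be convex sets with a common point $w$. Let $K\subseteq H$ be convex, and suppose every point of $K$ lies outside more than $t$ of the $A_i$, where $t\in\mathbb N$. Keep each $A_i$ independently with probability $p$. Then, with probability at least*
$$\binom{t+k+1}{k+1}p^{k+1}(1-p)^t,$$
*no point of $K$ lies in all the kept sets.*

*Proof.* We may assume $K\ne\emptyset$. By adding copies of $H$ to the family, we may assume $N\ge t+k+1$. Call $I\subseteq\{1,\dots,N\}$ *feasible* if $K\cap\bigcap_{i\in I}A_i\ne\emptyset$. Choose one point from each such nonempty intersection, and replace $K$ by the convex hull of these points. This makes $K$ compact and does not change which sets are feasible.

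Since $w$ lies in every $A_i$, it is not in $K$. Let $\Pi\cong\mathbb R^k$ be a hyperplane of $H$ strictly separating $w$ from $K$. Let
$$P_i=\Pi\cap\operatorname{conv}\big(\{w\}\cup(K\cap A_i)\big)$$
be the central projection of $K\cap A_i$ from $w$. These sets are convex.

We claim that a nonempty $I$ is feasible if and only if $\bigcap_{i\in I}P_i\neq\emptyset$. The forward direction is clear. Conversely, take a common point of these $P_i$, and let $u$ be the first point of $K$ on the ray from $w$ through it. For $i\in I$, the set $A_i$ contains $w$ and a point of $K$ on this ray. By convexity it contains $u$, so $I$ is feasible.

No feasible set has $N-t$ elements, so Theorem 2.4 applies to the $P_i$ with $r=N-t-k-1$. Its bound equals the number of $s$-element sets having at most $k$ elements in a fixed set of size $t+k+1$. This also bounds the number of feasible sets when $s=0$. Multiplying by $p^s(1-p)^{N-s}$ and summing over $s$ gives
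$$\Pr[\text{the kept set is feasible}]\le\Pr[\mathrm{Bin}(t+k+1,p)\le k].$$
The complementary probability is at least $\Pr[\mathrm{Bin}(t+k+1,p)=k+1]$, as required. ∎

For $0\le j\le B$, define
$$Q_j=\frac{\binom{B+k+1}{k+1}}{\binom{B-j+k+1}{k+1}}=\prod_{i=1}^{k+1}\frac{B+i}{B-j+i},\qquad \pi_j=\frac1{\sqrt{8D}\,Q_j}.$$

**Lemma 4.3 (Progress in One Round).** *Suppose that $w\in\mathbb R^D$ violates exactly $j\le B$ members of $T$ at the start of a round. With probability at least $\pi_j$, the round appends a constraint that $w$ violates.*

*Proof.* Let $M$ be the set of members of $T$ that $w$ violates. Put
$$H=\{u:u_1=w_1\},\qquad K=H\cap\bigcap_{i\notin T}C_i.$$
A point of $K$ violates more than $B$ constraints, all of them in $T$. It therefore violates more than $B-j$ members of $T\setminus M$. The sets $C_i\cap H$ for $i\in T\setminus M$ all contain $w$, so Lemma 4.2 applies to them with $t=B-j$.

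Consider the following two events:

- $R$ contains no member of $M$.
- No point of $K$ satisfies all members of $R\cap(T\setminus M)$.

They are independent, so both hold with probability at least
$$(1-p)^j\binom{B-j+k+1}{k+1}p^{k+1}(1-p)^{B-j}=\frac{1}{Q_j}\binom{B+k+1}{k+1}p^{k+1}(1-p)^B\ \ge\ \pi_j,$$
where the last step is (1).

On the second event, $w_1$ is outside the shadow of $R$, which is also the shadow of $G$. So $w$ violates a member of $G$. On the first event, that member is not in $T$. ∎

**Theorem 4.4 (One Ranking for All Budgets).** *Let $0<\delta<1$ and $\Lambda=(D+1)\ln(n+1)+\ln(1/\delta)$. With probability at least $1-\delta$, for every $b\le B$ the output list has a $b$-infeasible prefix of length at most*
$$12D^{3/2}\,\Phi_{D-2}(B,b)\left(1+\frac{\Lambda}{b+1}+\frac{\Lambda}{B-b+1}\right).$$

*Proof.* Fix $b$ and write $\Phi=\Phi_k(B,b)$. We first estimate the $Q_j$. By telescoping,
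$$\sum_{j=0}^b\frac{(B+k)(B+k+1)}{(B-j+k)(B-j+k+1)}=(b+1)\frac{B+k}{g+k}.$$
The summand consists of the last two factors of $Q_j$, and the other $k-1$ factors are largest at $j=b$. This gives the first of the following bounds, and the second is direct:
$$\sum_{j=0}^bQ_j\le\Phi,\qquad Q_b=\frac{\Phi}{b+1}\left(1+\frac b{g+k+1}\right)\le\Phi\left(\frac1{b+1}+\frac1{g+1}\right).\tag{2}$$

Now fix $w$, and imagine that the rounds continue forever. Let $X_j$ count the rounds that begin with $w$ violating exactly $j$ members of $T$. By Lemma 4.3, conditionally on $X_0,\dots,X_{j-1}$, the variable $X_j$ is stochastically dominated by a geometric variable with success probability $\pi_j$. For $s=\pi_b/2$ and $j\le b$, the moment generating function of that variable at $s$ is
$$\frac{\pi_j}{e^{-s}-1+\pi_j}\le\frac1{1-s/\pi_j}\le e^{2s/\pi_j}.$$
By Markov's inequality, except with probability $e^{-\Lambda}$,
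$$X_0+\dots+X_b\ \le\ \rho_b:=2\sqrt{8D}\,\Big(\sum_{j=0}^bQ_j+\Lambda Q_b\Big).$$
In that case $w$ violates more than $b$ members of $T$ after at most $\rho_b$ rounds.

The boundaries of the constraints cut $\mathbb R^D$ into at most $(n+1)^D$ open cells. Any point can be moved slightly into a cell without violating a new constraint, so it suffices to treat one $w$ per cell. A union bound over the cells and the $B+1\le n$ values of $b$ leaves failure probability at most $\delta$.

If $\rho_b\le n$, we obtain a $b$-infeasible prefix of length at most $2D\rho_b$. If $\rho_b>n$, the whole list is such a prefix. The theorem follows from (2) and $4\sqrt8<12$. ∎

By Claim 2.3(a), this ranks the training examples. To finish, we remove the dependence on $n$.

*Proof of the upper bounds in Theorem 3.3.* We show that every $B$-infeasible system in $\mathbb R^D$ has a $b$-infeasible subsystem of size $O(D^4\kappa\,\Phi_{D-2}(B,b))$. Example 3.1 does this when $B\ge(D+1)b$, so assume $B<(D+1)b$.

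Take a minimal collection of conflicts $E_1,\dots,E_M$ that cannot all be met by $B$ constraints. By minimality, for each $i$ some set $Z_i$ of at most $B$ constraints meets every $E_j$ except $E_i$. Theorem 2.5 gives
$$M\le\binom{B+D+1}{D+1}\le(B+1)^{D+1}.$$
The union of these conflicts is $B$-infeasible. Apply Theorem 4.4 to it with $\delta=1/2$, so that $\Lambda=O(D^2\ln(B+2))$. Then $\Lambda/(g+1)=O(D^2\kappa)$. Also $B+2\le(D+1)(b+1)$, so $\Lambda/(b+1)=O(D^2\ln D)$. This gives the stated size.

For $c_d$, use Claim 2.3(a) with $D=d$. For $c_d^\circ$, a classifier that realizes $S$ is not a rival, so Claim 2.3(b) applies. Take $D=d-1$ and combine the two resulting subsequences. In both cases, a subsequence of $S$ remains $b$-robustly realizable. ∎

## 5 Tightness of the Upper Bound

The hard instance has a few constraints that charge a point for each of its coordinates, and many constraints that together exclude all the cheap points.

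**Definition 5.1 (Staircase System).** Let $D\ge2$ and $L=4D$. The system $\mathcal L(D,B)$ in $\mathbb R^D$ consists of:

- the *thresholds* $u_i<L^j$, for $1\le i\le D$ and $0\le j\le B$;
- $B+1$ copies of the *cut* $\sum_iL^{-\tau_i}u_i>D$, for each $\tau\in\mathbb N^D$ with $|\tau|=B$.

**Claim 5.2.** *The system $\mathcal L(D,B)$ is $B$-infeasible. For $\sigma\in\mathbb N^D$ with $|\sigma|\le B+1$, the point $u(\sigma)=\frac12(L^{\sigma_1},\dots,L^{\sigma_D})$ lies on no boundary and violates exactly $|\sigma|$ thresholds. It violates the cut $\tau$ if and only if $\sigma\le\tau$.*

*Proof.* Suppose a point $u$ violates $\sigma_i$ thresholds in coordinate $i$, with $|\sigma|\le B$. Then $u_i<L^{\sigma_i}$ for all $i$. So $u$ violates all $B+1$ copies of any cut $\tau\ge\sigma$. This proves $B$-infeasibility.

The point $u(\sigma)$ violates the threshold $u_i<L^j$ exactly when $j<\sigma_i$. The left side of the cut $\tau$ is at most $D/2$ if $\sigma\le\tau$, and at least $L/2=2D$ otherwise. ∎

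A $b$-infeasible subsystem must therefore contain at least $b+1-|\sigma|$ cuts above each $\sigma$. Different cuts lie above very different numbers of vectors $\sigma$, so a uniform count is wasteful. We instead weight the vectors so that every cut covers the same total weight.

**Lemma 5.3 (Covering Bound).** *Let $D\ge2$ and $B\ge b\ge0$. Suppose that real numbers $\lambda_\tau\ge0$, indexed by $\tau\in\mathbb N^D$ with $|\tau|=B$, satisfy*
$$\sum_{\tau\ge\sigma}\lambda_\tau\ge b+1-|\sigma|\qquad\text{whenever }|\sigma|\le b.\tag{3}$$
*Then $\sum_\tau\lambda_\tau\ge\Phi_{D-2}(B,b)/(3D^{5/2})$.*

*Proof.* Write $k=D-2$ and $W=\sum_\tau\lambda_\tau$. For $0<q\le1$, let $\omega_0=1$ and $\omega_j=q^{-j}-q^{-(j-1)}\ge0$ for $j\ge1$. Put $\omega(\sigma)=\prod_i\omega_{\sigma_i}$. Telescoping gives
$$\sum_{\sigma\le\tau}\omega(\sigma)=q^{-B}\quad\text{for every cut }\tau,\qquad\sum_{j\ge0}\omega_jz^j=\frac{1-z}{1-z/q}.$$
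Multiply (3) by $\omega(\sigma)$ and sum over $\sigma$. Writing $[z^b]$ for the coefficient of $z^b$, we get
$$q^{-B}W\ \ge\ \sum_{|\sigma|\le b}\omega(\sigma)(b+1-|\sigma|)=[z^b]\,\frac1{(1-z)^2}\left(\frac{1-z}{1-z/q}\right)^{D}.$$
Substitute $qz$ for $z$, which multiplies this coefficient by $q^b$, and use $\frac{1-qz}{1-z}=q+\frac{1-q}{1-z}$. Then
$$W\ \ge\ q^g\,[z^b]\,\frac1{(1-z)^2}\left(q+\frac{1-q}{1-z}\right)^k=\sum_{i=0}^k\binom ki q^{g+k-i}(1-q)^i\binom{b+i+1}{i+1}.$$
By continuity this also holds at $q=0$.

For each $i$, keep only the $i$-th term and choose $1-q=i/(g+k)$, taking $q=1$ if $i=0$. By (1),
$$W\ \ge\ \frac1{\sqrt{8D}}\cdot\frac{\binom ki}{\binom{g+k}{i}}\binom{b+i+1}{i+1}\ \ge\ \frac{b+1}{D\sqrt{8D}}\cdot\frac{\binom{g+k-i}{g}\binom{b+i}{b}}{\binom{g+k}{k}}.$$
Finally, average these $k+1\le D$ inequalities and use the Vandermonde identity
$$\sum_{i=0}^k\binom{g+k-i}{g}\binom{b+i}{b}=\binom{B+k+1}{k}\ge\binom{B+k}{k}.\qquad∎$$

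It remains to turn the system into a dataset that satisfies the realizability requirement. We homogenize with a new variable $u_0$, so that the thresholds and cuts become the linear forms
$$L^ju_0-u_i\qquad\text{and}\qquad\sum_iL^{-\tau_i}u_i-Du_0.$$

*Proof of the lower bounds in Theorem 3.3.*

**Uncorrupted Data.** Let $d\ge3$ and $D=d-1$. Take the forms of $\mathcal L(D,B)$, together with $B+1$ copies of the form $u_0$. Their coefficient vectors are points of $\mathbb R^d$. Label all these points $+1$, and call the dataset $S^\circ(d,B)$. It is realizable by the constant classifier. The test example is $(0,+1)$.

A rival has a weight vector $(u_0,u)$ and a negative intercept, so it errs on every form that is nonpositive at $(u_0,u)$. If $u_0\le0$, it errs on the $B+1$ copies of $u_0$. If $u_0>0$, it makes more than $B$ mistakes by Claim 5.2 applied to $u/u_0$. So the test example is in the $B$-robust agreement region.

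Now take the weight vector $(1,u(\sigma))$ and a negative intercept close to zero. This rival errs exactly on the constraints violated by $u(\sigma)$. The numbers $\lambda_\tau$ of copies of each cut in a $b$-robust certificate therefore satisfy (3). Lemma 5.3 gives
$$c_d(B,b)\ \ge\ c_d^\circ(B,b)\ \ge\ \Phi_{d-3}(B,b)/(3d^{5/2}).\tag{4}$$

**Corrupted Data.** If $g+1>(B+1)/d$, then
$$\frac{\Phi_{d-3}(B,b)}{\Phi_{d-2}(B,b)}=\frac{g+d-2}{B+d-2}\ge\frac{g+1}{B+1}>\frac1d,$$
and (4) suffices. So assume $g+1\le(B+1)/d$, which implies $b+1\ge2g+3$. Set
$$B'=B-g-1=b-1,\qquad b'=b-g-1\ge0.$$

Take the forms of $\mathcal L(d,B')$ on $\mathbb R^{d+1}$. Let the test example correspond to the form $-u_0$, and add $g+1$ copies of this form to the data. As explained in Appendix A, these forms come from labeled examples in $\mathbb R^d$, and the system of Claim 2.3(a) is obtained by setting $u_0=1$. Every rival makes more than $B'+g+1=B$ mistakes.

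To check robust realizability, take $u_0=-1$, take $u_i=-2L^{B'}$ for $i\ge2$, and take $u_1$ very large. The only nonpositive forms are then the $B'+1=b$ thresholds of the first coordinate.

The rival $u(\sigma)$ errs on $|\sigma|$ thresholds, on the $g+1$ added copies, and on the cuts above $\sigma$. So the cuts in any $b$-robust certificate satisfy (3) with parameters $(B',b')$. Since $B'-b'=g$,
$$\frac{\Phi_{d-2}(B',b')}{\Phi_{d-2}(B,b)}=\frac{b-g}{b+1}\prod_{i=1}^{d-2}\left(1-\frac{g+1}{B+i}\right)\ge\frac12\left(1-\frac1d\right)^{d-2}\ge\frac1{2e}.$$
Lemma 5.3 completes the proof. ∎

## 6 Distributional Bounds on the Trade-off

Suppose now that $S$ consists of $m$ independent draws from a distribution $\mathcal D$, labeled by $h^\star\in\mathcal H$, and that $y=h^\star(x)$. The *certificate coefficient* $\varepsilon_x$ of [BHPS25] is the infimum of $\Pr_{z\sim\mathcal D}[h(z)\ne h^\star(z)]$ over all rivals $h$.

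For large $b$, their Theorem 5.2 gives some $b$-robust certificate from $O(b/\varepsilon_x)$ samples. Their Theorem 4.1 gives one of size $(b+1)(d+1)$ from sufficiently many samples. The next theorem describes what happens in between.

**Theorem 6.1 (Samples versus Size).** *There is an absolute constant $C$ such that the following holds for $d\ge4$ and $0<\alpha<1$, with $b=\lfloor\alpha\varepsilon_xm\rfloor$.*

*(a) For all $\mathcal D,h^\star,x$ with $\varepsilon_x>0$, with probability tending to $1$ as $m\to\infty$, the sample contains a $b$-robust certificate of size at most $Cd^4\,b\,(1-\alpha)^{-(d-3)}$.*

*(b) For some $\mathcal D,h^\star,x$ with $\varepsilon_x>0$, with probability tending to $1$ as $m\to\infty$, every $b$-robust certificate in the sample has size at least $b\,(1-\alpha)^{-(d-3)}/(Cd^4)$.*

*Proof.*

**Upper Bound.** By uniform convergence for halfspaces, with probability tending to $1$ every rival makes more than $B=\lfloor\varepsilon_xm-m^{2/3}\rfloor$ mistakes. As $m\to\infty$, we have $\kappa\to1$ and $\Phi_{d-3}(B,b)\sim b(1-\alpha)^{-(d-3)}$. Apply Theorem 3.3.

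**Lower Bound.** Let $b_0=\lfloor\alpha B_0\rfloor-1$, where $B_0$ is so large that $b_0\ge0$ and
$$\Phi_{d-3}(B_0,b_0)\ge\tfrac12\alpha B_0(1-\alpha)^{-(d-3)}.$$
Let $\mathcal D$ be uniform on the $n_0$ entries of $S^\circ(d,B_0)$, with $h^\star\equiv+1$ and $x=0$. Every rival errs on at least $B_0+1$ entries. The rival given by $\sigma=(B_0+1,0,\dots,0)$ errs on exactly that many, so $\varepsilon_x=(B_0+1)/n_0$.

Put $t=\varepsilon_xm/B_0=(1+1/B_0)\,m/n_0$. With probability tending to $1$, each threshold is drawn at most $t$ times. Also $b+1>\alpha B_0t\ge(b_0+1)t$. So for each $\sigma$ with $|\sigma|\le b_0$, a $b$-robust certificate contains at least $t(b_0+1-|\sigma|)$ cuts above $\sigma$. Divide the multiplicities of its cuts by $t$ and apply Lemma 5.3. The certificate has size at least
$$\frac{t\,\Phi_{d-3}(B_0,b_0)}{3d^{5/2}}\ \ge\ \frac{b\,(1-\alpha)^{-(d-3)}}{6d^{5/2}}.\qquad∎$$

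**Remark 6.2.** Here $m\sim b/(\alpha\varepsilon_x)$. Certificates of size $b\cdot\mathrm{poly}(d)$ are thus guaranteed once $m$ has order $\frac d{\log d}\cdot\frac b{\varepsilon_x}$, and in the worst case not before. With $m=O(b/\varepsilon_x)$, they may need size $b\cdot2^{\Omega(d)}$.

## 7 Discussion

For linear classifiers, proving a fraction $\alpha$ of the robustness that the data supports costs about $(1-\alpha)^{-d}$ examples per corruption in the worst case. A single efficiently computed ranking of the data achieves this for every $\alpha$, so the reader can decide where to stop.

Our bounds leave a factor polynomial in $d$, and a logarithmic factor when $B-b<\ln(B+2)$. The algorithm also takes a valid budget $B$ as input. Finding the largest such budget includes computing Tukey depth, which is NP-hard when the dimension varies [JP78]. For the same reason, a short certificate need not be easy to check, although the disjoint conflicts of Example 3.1 are.

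**Open Question 7.1.** When $b/B=O(\log d/d)$, is there always a $b$-robust certificate of size $(b+1)\cdot\mathrm{poly}(d)$ whose validity has a proof that can be checked in polynomial time?

## References

- [BBHS22] M.-F. Balcan, A. Blum, S. Hanneke, D. Sharma. Robustly-reliable learners under poisoning attacks. *COLT*, 2022.
- [BHPS25] A. Blum, S. Hanneke, C. Pabbaraju, D. Saless. Proofs as explanations: Short certificates for reliable predictions. arXiv, April 2025.
- [Bol65] B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.* 16, 1965.
- [BP90] I. Bárány, M. Perles. The Carathéodory number for the $k$-core. *Combinatorica* 10, 1990.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
- [Eck85] J. Eckhoff. An upper-bound theorem for families of convex sets. *Geom. Dedicata* 19, 1985.
- [FLL+23] F. Fomin, T.-N. Le, D. Lokshtanov, S. Saurabh, S. Thomassé, M. Zehavi. Lossy kernelization for (implicit) hitting set problems. arXiv:2308.05974.
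- [GW01] B. Gärtner, E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 2001.
- [HS11] S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.* 45, 2011.
- [HZ20] S. Har-Peled, T. Zhou. Improved approximation algorithms for Tverberg partitions. arXiv:2007.08717.
- [JP78] D. Johnson, F. Preparata. The densest hemisphere problem. *Theoret. Comput. Sci.* 6, 1978.
- [Kal84] G. Kalai. Intersection patterns of convex sets. *Israel J. Math.* 48, 1984.
- [MO11] L. Montejano, D. Oliveros. Tolerance in Helly-type theorems. *Discrete Comput. Geom.* 45, 2011.
- [MS77] F. MacWilliams, N. Sloane. *The Theory of Error-Correcting Codes.* North-Holland, 1977.
- [PT13] J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 2013.
- [SX26] Z. Sheng, M. Xiao. A near-linear element-kernel for $d$-hitting set. arXiv:2609.06512.
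- [Tuz89] Z. Tuza. Minimum number of elements representing a set system of given rank. *J. Combin. Theory Ser. A* 52, 1989.

## A Supplementary Proofs

### A.1 Examples as Linear Forms

Write a classifier as $h_w(z)=\operatorname{sign}\langle w,(z,1)\rangle$ with $w\in\mathbb R^{d+1}$. To the $i$-th example $(z_i,y_i)$, attach the nonzero linear form $a_i(w)=y_i\langle w,(z_i,1)\rangle$. Let $a_0$ be the form of the test example.

Call $w$ *generic* if none of these forms vanishes at it. For generic $w$, the classifier $h_w$ is correct on example $i$ exactly when $a_i(w)>0$. Every classifier agrees with a generic one on $S$ and $x$, since we may raise its intercept slightly.

Conversely, any finite family of nonzero forms arises from labeled examples. Choose coordinates in which every form has a nonzero last coefficient, and scale each form by a positive number to make that coefficient $\pm1$.

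### A.2 Proof of Claim 2.3

Suppose every rival makes more than $b$ mistakes on a subsequence $S'$. Any $w$ with $a_0(w)\le0$ can be perturbed to a generic rival while keeping all its positive forms positive. Hence $a_i(w)\le0$ for more than $b$ examples of $S'$. This proves the forward implication in both parts.

(a) Use the constraints $\{a_i>0\}$ in the affine space $\{a_0=-1\}\cong\mathbb R^d$. Every generic rival can be scaled into this space, where its mistakes are exactly the constraints it violates. This proves the converse.

(b) By realizability, there is a $w^\star$ at which $a_0$ and all the $a_i$ are positive. Let $V=\{a_0=0\}$, and fix a nonzero linear functional $\ell$ on $V$. Use the constraints $\{a_i>0\}$ in each of the two affine spaces
$$V_\pm=\{w\in V:\ell(w)=\pm1\}\cong\mathbb R^{d-1}.$$
Given a generic rival $w$, add a positive multiple of $w^\star$ to move it into $V$. Perturb it within $V$ so that $\ell\ne0$, and scale it by a positive number into $V_+$ or $V_-$. Positive forms stay positive throughout. The resulting point therefore violates only constraints on which $h_w$ errs. If both subsystems are $b$-infeasible, then $h_w$ makes more than $b$ mistakes on $S'$. ∎
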